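# Low-Rank Estimation of Nonlinear Panel Data Models Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nuclear-norm regularized (NNR) estimation of nonlinear panel models with interactive fixed effects when the penalty need not dominate the score. We characterize the probability limit of the estimated common parameter for every penalty $\nu=\tau(NT)^{-3/4}$. For regular jointly convex losses, the estimator is consistent whenever $\tau\ge\tau^*$, where $\tau^*$ is the spectral edge of the score matrix. Under a nondegeneracy condition, consistency fails immediately below $\tau^*$. With finitely many latent types, the asymptotic bias consists of the two terms of the incidental parameter bias, with weights of order $(\tau^*-\tau)^{5/2}$ and $(\tau^*-\tau)^{7/2}$. The first governs the random coefficients logit with a small variance. The second governs the ordinary logit, whose slopes are inflated. We also show that a recently proposed information criterion selects an interpolating fit if its grid contains suitably small penalties.

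## 1 Introduction

Interactive fixed effects allow a panel model to absorb common shocks that affect units differently (Bai, 2009; Chen, Fernández-Val and Weidner, 2021). A convenient way to estimate such models is to penalize the nuclear norm of the matrix of effects. Yao (2025) develops this approach for general losses, including the random coefficients logit.

The theory for nonlinear models requires the penalty to dominate the spectral norm of the score matrix. In practice the penalty is chosen from the data, and Yao's information criterion does not enforce this requirement. This raises a question: what does the estimator estimate when the penalty is smaller?

A small penalty lets the matrix of effects fit noise. That matrix is a nuisance parameter, however, and the common parameter need not suffer. In linear regression, Moon and Weidner (2018) give conditions under which the slope remains consistent even as the penalty tends to zero. Their argument uses a closed form that nonlinear models lack. We know of no earlier result on the common parameter of a nonlinear panel in this regime.

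We make three contributions. First, we find the probability limit of the estimator and locate the point at which consistency breaks down. Write $\nu=\tau(NT)^{-3/4}$, and let $\tau^*$ be the upper edge of the limiting singular value distribution of the score matrix. The true parameter is a strict local minimizer of the limiting criterion for all $\tau\ge\tau^*$. Under a nondegeneracy condition, it is not a minimizer just below $\tau^*$.

Second, for finitely many latent types we determine the size and direction of the bias near the threshold. The exponent is $5/2$ for the random coefficients logit with a small variance. In the ordinary logit the leading term cancels, but the threshold remains sharp and the exponent is $7/2$.

Third, we show that Yao's information criterion does not guard against small penalties. It credits all singular values with improving the fit but charges only for the large ones. On a sufficiently wide grid it selects a matrix that reproduces the binary outcomes.

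This paper relates to three branches of the literature. The first derives error bounds for NNR estimators with a dominating penalty (Negahban and Wainwright, 2011; Belloni et al., 2023; Yao, 2025; Zeleneev and Zhang, 2026). These bounds are silent below the noise level.

The second describes overfitted regressions through proximal maps (El Karoui et al., 2013), and includes the inflation of logit coefficients found by Sur and Candès (2019). Our limit has a similar form. In that literature the Gaussian term comes from a random design, whereas here the penalty generates it.

The third supplies our tools. We use graph matrices and their separator count (Ahn, Medarametla and Potechin, 2016), the Hermite structure of diagram sums (Jones and Pesenti, 2024), and the free Wick calculus (Shlyakhtenko, 1996; Speicher, 1998). Alternating two maps with no linear component is the idea behind orthogonal message passing (Ma and Ping, 2017). The closest construction we know is that of Potechin and Xu (2026), who iterate graph matrices to solve the Lovász theta program of a random graph. Our setting requires a general loss and cells whose distribution varies with the latent effects.

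Section 2 describes the model, and Section 3 the estimator and its limit problem. Section 4 states the main results. Section 5 treats the information criterion, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** Let $n=\sqrt{NT}$. For an $N\times T$ matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. We set
$$\langle A,B\rangle=\frac{\operatorname{tr}(AB')}{n^2},\qquad \|A\|_2=\frac{\|A\|_F}{n},\qquad \|A\|_1=\frac{\|A\|_*}{n^{3/2}},\qquad \mu_A=\frac1n\sum_{j\le N\wedge T}\delta_{\sigma_j(A)/\sqrt n}.$$
Thus $\|A\|_k^k=\int x^k\,d\mu_A$ for $k=1,2$, and $\|A\|_1\le\|A\|_2$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. The positive constants $c,C$ may change from line to line, and $\Lambda$ is the logistic distribution function.

## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$ and specify a loss $\ell(W_{it};\theta,\pi_{it})$. The true parameters are $\theta_0\in\mathbb R^p$ and $\pi_{0,it}=\lambda_{0i}'f_{0t}$.

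**Assumption 1 (Sampling).**

(i) $W_{it}$ is a fixed measurable function of $(u_i,v_t,\omega_{it})$. The unit types $u_i$, the time types $v_t$ and the uniform variables $\omega_{it}$ form three independent i.i.d. families.

(ii) $\lambda_{0i}$ is a function of $u_i$ and $f_{0t}$ is a function of $v_t$, so that $\pi_{0,it}=\pi_0(u_i,v_t)$.

(iii) $N/T\to\kappa^2\in(0,\infty)$.

The covariates may depend on the effects in any way. We write $(u,v,\omega,W)$ for a generic cell, $\mathbb E_{uv}$ for the expectation given $(u,v)$, and $\|\xi\|_{uv}=(\mathbb E_{uv}\xi^2)^{1/2}$.

**Assumption 2 (Loss).** The sets $\Theta\subset\mathbb R^p$ and $\Phi\subset\mathbb R$ are compact and convex. On $\Theta\times\Phi$, the loss is convex in $\pi$, bounded in absolute value by $L(W)$, and $L(W)$-Lipschitz, where $\mathbb EL(W)^2<\infty$.

Convexity in $\theta$ is not required.

### 2.1 Examples

**Example 1 (Logit panel).** The loss is the negative log-likelihood for $\Pr(Y=1\mid X,u,v)=\Lambda(X'\theta_0+\pi_0)$.

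**Example 2 (Random coefficients logit panel).** Here $\theta=(\bar\beta,\Sigma)$, and the choice probability is $\int\Lambda(X'\beta+\pi)\,d\mathcal N(\beta;\bar\beta,\Sigma)$. The negative log-likelihood need not be convex in $\Sigma$. Its second derivative in $\pi$ is nevertheless positive, by the variance inequality of Brascamp and Lieb (1976, Theorem 4.1), because each choice probability is a Gaussian convolution of a function with $(\log\Lambda)''<0$.

Both examples satisfy Assumption 2 if $\mathbb E\|X\|^4<\infty$.

## 3 Estimation

### 3.1 Nuclear Norm Regularization

Let $\mathcal L_{NT}(\theta,\Pi)=(NT)^{-1}\sum_{i,t}\ell(W_{it};\theta,\pi_{it})$. Yao's first-step estimator is
$$(\hat\theta,\hat\Pi)\in\arg\min_{\theta\in\Theta,\ \Pi\in\Phi^{N\times T}}\ \mathcal L_{NT}(\theta,\Pi)+\nu\|\Pi\|_*. \tag{3.1}$$
With $\nu=\tau n^{-3/2}$, the penalty equals $\tau\|\Pi\|_1$. Yao's theory lets $\tau$ diverge, whereas we keep it finite. Let $V_{NT}(\theta,\tau)$ be the minimum of the criterion over $\Pi$.

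### 3.2 The Limit Problem

The limit problem has two unknowns. One describes the entries of $\hat\Pi$, and the other its singular values.

The first is a square-integrable variable $\pi=\pi(u,v,\omega,Z)$, where $Z\sim\mathcal N(0,1)$ is independent of the cell. Decompose it as
$$\pi=m+bZ+P,\qquad m=\mathbb E_{uv}\pi,\qquad b=\mathbb E_{uv}[\pi Z].$$

The second is a sequence $M=(M_1,M_3,\dots)$ of *path kernels*. The kernel $M_k$ is a function of $k+1$ types, which alternate between unit and time types from $u$ to $v$. Let $\mathcal F$ be the Hilbert space with norm $\|M\|_2^2=\sum_k\mathbb EM_k^2$, where the types are independent. Conditioning on the two end types defines $\|M\|_{uv}$. Write
$$M=aG+S,$$
where $a=M_1$, $G=(1,0,\dots)$, and $S$ collects the longer kernels.

Let $\mathcal F_0$ consist of the finite sequences of bounded kernels. For $M\in\mathcal F_0$ and a matrix $A$ of i.i.d. fair signs, independent of the types, set
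$$M[A]_{it}=\sum_k n^{-(k-1)/2}\sum M_k(u_i,v_{t_1},u_{i_2},\dots,v_t)\,A_{it_1}A_{i_2t_1}\cdots A_{i_{k-1}t}. \tag{3.2}$$
The inner sum runs over self-avoiding paths of $k$ steps from $i$ to $t$. Appendix A shows that $\mathbb E\mu_{M[A]}$ converges to a compactly supported measure $\mu_M$, and that
$$\|M\|_1=\int x\,d\mu_M,\qquad e(M,t)=\Big(\int(x-t)_+^2\,d\mu_M\Big)^{1/2}$$
extend continuously to $\mathcal F$.

The two unknowns are linked by the closed convex cone
$$\mathcal K=\{(\pi,M):\ \|P\|_{uv}\le a\ \text{ and }\ \|S\|_{uv}\le b\ \text{ a.s.}\}.$$
The limit problem is
$$V(\theta,\tau)=\min\big\{\mathbb E\ell(W;\theta,\pi)+\tau\|M\|_1:\ (\pi,M)\in\mathcal K,\ \pi\in\Phi\text{ a.s.}\big\}. \tag{3.3}$$
We set $\Theta_\tau=\arg\min_\Theta V(\cdot,\tau)$. The function $m$ is unpenalized, because a matrix of bounded rank and bounded entries costs $o(1)$ at this scale.

## 4 Theoretical Results

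### 4.1 Probability Limit

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The minimum in (3.3) is attained, and $V_{NT}\to V$ in probability, uniformly on compact subsets of $\Theta\times[0,\infty)$. If $\nu n^{3/2}\to_p\tau<\infty$, then $\operatorname{dist}(\hat\theta,\Theta_\tau)\to_p0$.*

*(ii) Every solution of (3.3) has a residual $\rho$ with $\|\rho\|_2\le\|L\|_2+\tau+1$ and*
$$\mathbb E_{uv}\rho=0,\qquad \mathbb E[\rho\pi]=\tau\|M\|_1,\qquad \pi\in\arg\min_{x\in\Phi}\{\ell(W;\theta,x)+\rho x\}. \tag{4.1}$$
*Let $Q=\rho-Z\,\mathbb E_{uv}[\rho Z]$. Wherever $\|Q\|_{uv}>0$, there is $\sigma(u,v)\ge0$ such that, with $\gamma=\|P\|_{uv}/\|Q\|_{uv}$,*
$$\pi=m+\sigma Z+\gamma\rho=\arg\min_{x\in\Phi}\big\{\gamma\,\ell(W;\theta,x)+\tfrac12(x-m-\sigma Z)^2\big\}. \tag{4.2}$$

Equation (4.2) separates two effects of overfitting. The other cells contribute a Gaussian random intercept $\sigma Z$, and the cell's own observation pulls the fit with weight $\gamma$. The theorem does not require the model to be correctly specified.

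*Remark 1.* If the loss is uniformly strongly convex in $\pi$, then at each fixed $\theta$ the law of $(W,\pi)$ is the limit of the empirical law of the data and the fitted effects. To see this, add $h\psi(W,x)$ to the loss, where $\psi$ and its first two derivatives in $x$ are bounded. Up to $O(h^2)$, this changes $V_{NT}$ by $h$ times the sample mean of $\psi$ at the fit, and it changes $V$ by $h\,\mathbb E\psi(W,\pi)$.

### 4.2 Consistency

Derivatives written without arguments are evaluated at $(\theta_0,\pi_0)$. Define
$$\Xi=\frac{\mathbb E_{uv}\partial_{\theta\pi}\ell}{\mathbb E_{uv}\partial_{\pi^2}\ell},\qquad D_{\theta\pi^q}\ell=\partial_{\theta\pi^q}\ell-\Xi\,\partial_{\pi^{q+1}}\ell,\qquad \bar W=\mathbb E[\partial_{\theta\theta}\ell-\partial_{\pi^2}\ell\;\Xi\Xi'].$$
These are Yao's quantities, except that $\Xi$ projects on all functions of the types.

**Assumption 3 (Regularity).**

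(i) $\theta_0$ is interior to $\Theta$, and $\pi_0$ lies in $\Phi$ at distance at least $c$ from its endpoints.

(ii) On $\Theta\times\Phi$, the loss and its derivatives up to order four are uniformly bounded, and $\partial_{\pi^2}\ell\ge c$.

(iii) $\mathbb E\partial_\theta\ell=0$, $\mathbb E_{uv}\partial_\pi\ell=0$, and $s:=\|\partial_\pi\ell\|_{uv}\ge c$.

(iv) $\bar W$ is positive definite.

Let $\xi(u,v,\omega)$ be bounded with $\mathbb E_{uv}\xi=0$. Its *noise level* $\tau(\xi)$ is the right end of the support of $\mu_{\|\xi\|_{uv}G}$. We set
$$\tau^*=\tau(\partial_\pi\ell).$$
By Lemma A.2, this is the edge of the limiting singular value distribution of the score matrix divided by $\sqrt n$.

**Theorem 2 (Threshold).** *Suppose Assumptions 1–3 hold.*

*(i) There is a closed ball $\mathcal B$ centered at $\theta_0$ on which $\theta_0$ is the only minimizer of $V(\cdot,\tau)$, for every $\tau\ge\tau^*$. If the loss is jointly convex, then $\hat\theta\to_p\theta_0$ for every such $\tau$.*

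*(ii) Suppose that*
$$\tau(\partial_\pi\ell-d'D_{\theta\pi}\ell)<\tau^*\quad\text{for some }d\in\mathbb R^p. \tag{4.3}$$
*Then there is $\epsilon_0>0$ such that $\theta_0\notin\Theta_\tau$ for all $\tau\in(\tau^*-\epsilon_0,\tau^*)$. For each such $\tau$, $\hat\theta$ is bounded away from $\theta_0$ with probability approaching one.*

Condition (4.3) says that moving $\theta$ changes the noise level to first order. Below the threshold, the criterion then favors values of $\theta$ that leave more noise to be fitted. A sufficient condition is
$$\mathbb E_{uv}[\partial_\pi\ell\;d'D_{\theta\pi}\ell]\ge c\quad\text{a.s., for some }d. \tag{4.4}$$

### 4.3 Bias Near the Threshold

Condition (4.3) fails in the ordinary logit, so that model needs a finer expansion.

**Theorem 3 (Critical exponents).** *Suppose Assumptions 1–3 hold and the types take finitely many values. Let $\epsilon=\tau^*-\tau\downarrow0$, and let $\theta_\tau$ be any minimizer of $V(\cdot,\tau)$ on $\mathcal B$. For small $\epsilon$, (4.2) holds at $\theta_\tau$ for all types, with*
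$$\mathbb E\gamma\asymp\epsilon^{5/2},\qquad \mathbb E\sigma^2\asymp\epsilon^{7/2},$$
*and*
$$\bar W(\theta_\tau-\theta_0)=\mathbb E\big[\gamma\,\partial_\pi\ell\,D_{\theta\pi}\ell\big]-\tfrac12\mathbb E\big[\sigma^2D_{\theta\pi^2}\ell\big]+O(\epsilon^{17/4}). \tag{4.5}$$

The two terms in (4.5) have the form of the incidental parameter bias in Chen, Fernández-Val and Weidner (2021) and Yao (2025, Theorem 3). There, both weights are of order $1/N+1/T$. Here they have different orders, and neither vanishes as the sample grows. Both terms are zero in linear regression with exogenous regressors.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $X$ is bounded.*

*(i) In Example 1, $\hat\theta$ is consistent for all $\tau\ge\tau^*$. If there are finitely many types and $\operatorname{Var}(X'\theta_0\mid u,v)>0$, then every $\theta_\tau\in\Theta_\tau$ satisfies, as $\tau\uparrow\tau^*$,*
$$\|\theta_\tau-\theta_0\|\asymp\theta_0'\bar W(\theta_\tau-\theta_0)\asymp(\tau^*-\tau)^{7/2}.$$

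*(ii) In Example 2, suppose $\mathbb E_{uv}\|X\|^2\ge c$ and $\Sigma_0$ is sufficiently small. Then (4.4) holds, so $\hat\theta$ is inconsistent just below $\tau^*$. With finitely many types, the minimizers on $\mathcal B$ satisfy $\|\theta_\tau-\theta_0\|\asymp(\tau^*-\tau)^{5/2}$.*

*Remark 2.* By Lemma A.3(iii) and the Marchenko–Pastur law, $\tau^*\le(\kappa^{1/2}+\kappa^{-1/2})\sup s$. Hence $\nu=(\sqrt N+\sqrt T)/(2NT)$ gives consistency in every logit model satisfying Assumptions 1–3.

## 5 Selection of the Tuning Parameter

Yao (2025, Section 5.2) chooses $\nu$ from a candidate set by minimizing
$$\operatorname{IC}(\nu)=\mathcal L_{NT}(\hat\theta,\hat\Pi)+\varrho_{NT}\,\hat r(\nu),\qquad \hat r(\nu)=\#\big\{j:\sigma_j(\hat\Pi)\ge n(\nu\|\hat\Pi\|)^{1/2}\big\}.$$
Both proposed weights satisfy $\varrho_{NT}=O(\log n/n)$.

**Proposition 1.** *Consider Example 1 or 2 under Assumptions 1 and 2, with $\Phi=[-\bar\pi,\bar\pi]$, $\bar\pi>0$, and $\mathbb E_{uv}Y$ not a.s. equal to $1/2$. Suppose the candidate set contains $\nu_n=\tau_nn^{-3/2}$, where $\tau_n\to0$ and $\varrho_{NT}\sqrt n/\tau_n\to0$. Let $\pi^\dagger_{it}=\bar\pi(2Y_{it}-1)$. Then the selected estimator satisfies*
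$$\|\hat\Pi-\Pi^\dagger\|_2\to_p0,\qquad \operatorname{dist}\Big(\hat\theta,\ \arg\min_\Theta\mathbb E\ell(W;\theta,\pi^\dagger)\Big)\to_p0.$$
*In Example 1, this estimator is inconsistent if $X'\theta_0$ is not a.s. zero and is symmetric about zero given the types.*

For instance, $\nu_n=(NT)^{-7/8}$ meets the condition. In the logit model the limiting criterion is $\mathbb E\log(1+e^{-\bar\pi-(2Y-1)X'\theta})$, a pooled criterion that does not control for the effects at all. The proposition concerns the selection rule. It says nothing against simulations that use a grid with a sufficiently high lower end.

*Remark 3.* The conclusion $\theta_0\notin\Theta_\tau$ cannot be extended to all $\tau<\tau^*$. Take a logit model with scalar $\theta_0>0$ covered by both Corollary 1(i) and Proposition 1. The interval $\Theta_\tau$ lies above $\theta_0$ just below $\tau^*$, and Appendix C shows that it lies below $\theta_0$ at $\tau=0$. By upper hemicontinuity, it contains $\theta_0$ at some intermediate penalty.

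## 6 Conclusion

In nonlinear panels, the requirement that the penalty reach the noise level marks a real boundary for the common parameter. Below it, an incidental parameter bias can persist in the limit.

The results have three limitations. Cells are independent given the types. The exponents, and the sharpness of the threshold for the ordinary logit, are proved only for finitely many types. For losses that are nonconvex in $\theta$, the positive result above the threshold is local.

# Appendix

## A Proofs of the Limit Results

We show that points of $\mathcal K$ can be approximately realized by matrices built from the variables that generate the data. Realizing a primal solution bounds $V_{NT}$ from above, and realizing a dual solution bounds it from below.

### A.1 Diagrams

A *diagram* consists of a graph and a kernel. The graph is finite, simple, connected and bipartite, with unit vertices, time vertices and one root of each kind. Its other vertices are called *inner*. The kernel $\varphi$ is a bounded function of one type per vertex and one variable $\omega$ per edge, and it integrates to zero in each $\omega$.

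Suppose there are $j$ inner unit vertices and $j'$ inner time vertices. The matrix of the diagram has $(i,t)$ entry $N^{-j/2}T^{-j'/2}\sum\varphi$. The sum runs over injective labelings of the vertices by units and periods that send the roots to $i$ and $t$.

In the expectation of a product of such entries, a term vanishes unless every labeled edge occurs at least twice. Hence, for a finite sum $A$ of diagram matrices, $\mathbb E[A_{11}^2\mid u_1,v_1]$ converges uniformly. The limit collects the pairs of labelings with the same image, and we call it the *variance* of $A$. We call $A$ *standard* if its variance is one a.s.

A *block* is a diagram without a cut vertex, possibly a single edge. A *chain* is formed by gluing an odd number $k\ge3$ of blocks end to end at their roots. In a chain the roots are not adjacent, and the inner vertices induce a connected graph.

For a sum of blocks $A$, define $M[A]$ by expanding (3.2) and keeping only the terms in which all vertices have distinct labels. Then $M[A]=a\circ A+S[A]$, where $(a\circ A)_{it}=a(u_i,v_t)A_{it}$ and $S[A]$ is a sum of chains. The sign matrix $\operatorname{sgn}(\omega_{it}-1/2)$ is a standard block. Let $H_k$ be the monic Hermite polynomials.

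**Lemma A.1.** *Let $B$ be a standard sum of chains.*

*(i) Given $(u_1,v_1,\omega_{11})$, each moment of $B_{11}$ converges boundedly to that of $Z$.*

*(ii) Let $g=\sum_kg_k(u,v,\omega)H_k(Z)$ be a finite sum with bounded coefficients and $\mathbb E_{uv}g_0=\mathbb E_{uv}g_1=0$. There is a sum of blocks $g[B]$, with variance $\|g\|_{uv}^2$, such that $g[B]_{11}-g(u_1,v_1,\omega_{11},B_{11})\to0$ in $L^2$.*

**Proof.** Expand $B_{11}^k$ into $k$ labeled chains. In a term with nonzero conditional expectation, each inner label occurs at least twice. By the normalization, the terms in which some inner label occurs three or more times contribute $O(n^{-1/2})$.

In the remaining terms, two chains that share an inner label share all edges at that label, and hence its neighbors. Connectedness of the inner vertices forces the two chains to have the same image. The chains are therefore matched in pairs with disjoint inner labels. The pairs are conditionally independent, and each contributes the variance, which is one. This proves (i).

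Let $B^{(k)}$ be the part of the $k$-th entrywise power in which the chains have disjoint inner labels. By the same argument, mixed moments of $B_{11}$ and $B_{11}^{(k)}$ count the pairings with no pair inside a factor $B^{(k)}_{11}$. These are the mixed moments of $Z$ and $H_k(Z)$. Hence $B^{(k)}_{11}-H_k(B_{11})\to0$ in conditional mean square.

Set $g[B]_{it}=\sum_kg_k(u_i,v_t,\omega_{it})B^{(k)}_{it}$. The centered part of $g_k$ gives an edge between the roots in parallel with $k$ chains. The part $\mathbb E_{uv}g_k$ occurs only for $k\ge2$ and gives $k$ chains in parallel. All these graphs are blocks. The variance follows from (i). ∎

**Lemma A.2.** *Let $A$ be a standard sum of blocks, and let $M^1,\dots,M^{2q}$ be bounded path kernels of total length $2d$. Then*
$$n^{-q-1}\,\mathbb E\operatorname{tr}\big(M^1[A]\,M^2[A]'\cdots M^{2q}[A]'\big)\to\sum\kappa^{j-j'}\,\mathbb E\prod_lM^l.$$
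*The sum runs over noncrossing pairings of the $2d$ steps with no pair inside a single factor. Gluing paired steps gives a tree with $j$ unit and $j'$ time vertices. The kernels are evaluated at independent types placed on that tree.*

**Proof.** Expand the trace into closed sequences of $2d$ labeled blocks, with $k_1,\dots,k_{2d}$ vertices. The normalizing factor has order $n^{-D}$, where $D=\frac12\sum_lk_l-d+1$. In a nonzero term, every edge and every label occurs in at least two blocks.

Call a label of block $l$ *old* if it occurs in an earlier block, and *live* if it occurs in a later one. Let $e_l$ count the labels that are both. The number of distinct labels is $\frac12\sum_l(k_l-e_l)$. For $1<l<2d$, the entry root is old, the exit root is live, and every edge has two old or two live endpoints. Connectedness gives $e_l\ge1$. So there are at most $D$ labels, and only the terms with $e_l=1$ for all these $l$ survive.

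In such a term, deleting the one old and live vertex leaves the block connected. The remaining vertices are therefore all not old or all not live. Call the block *opening* in the first case and *closing* in the second. The first block counts as opening and the last as closing.

An opening block meets the earlier blocks only at its entry root. A closing block uses only earlier edges. Since it has no cut vertex, it lies inside a single opening block.

Fix an opening block $O$. Let $O'$ be the first closing block inside it, with exit root $z$. Every edge of $O$ must be used again. If the edge touches a vertex of $O'-z$, that use must be by $O'$, because the vertex is not live. Since $O-z$ is connected, $O'=O$, and no later block uses these edges.

Deleting the edges of $O$ separates all its vertices from one another. The sequence therefore enters $O'$ where it left $O$, and leaves $O'$ where it entered $O$.

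The surviving terms are thus the closed walks that cross each edge of a tree twice. Each tree edge carries two blocks with the same image, and all other labels are distinct. A factor has distinct labels exactly when it contains no pair. Given the types on the tree, the pairs are independent and each contributes variance one. Finally, the tree has $(1+o(1))\kappa^{j-j'}n^{d+1}$ labelings. ∎

For fixed $M\in\mathcal F_0$, the limiting moments grow at most exponentially. Hence $\mathbb E\mu_{M[A]}$ converges, with all moments, to a compactly supported $\mu_M$ that does not depend on $A$.

Taking $q=1$ shows that inner products converge to those of $\mathcal F$. Multiplying one factor by an arbitrary bounded function of $(u,v)$ shows that $M[A]$ has variance $\|M\|_{uv}^2$.

**Lemma A.3.**

*(i) The seminorm $\|\cdot\|_1$ and the function $e(\cdot,t)$ are convex and 1-Lipschitz on $\mathcal F_0$, and so extend to $\mathcal F$.*

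*(ii) $e(R,t)=\sup\{\langle R,M\rangle-t\|M\|_1:\|M\|_2\le1\}$.*

*(iii) For a function $\chi(u,v)\in[-1,1]$, let $\Gamma_\chi M$ multiply each kernel by the product of $\chi$ over its steps. Then $\|\Gamma_\chi M\|_1\le\|M\|_1$ and $e(\Gamma_\chi M,t)\le e(M,t)$.*

**Proof.** Let $A$ be the sign matrix. The two functionals are the limits of $\mathbb E\|M[A]\|_1$ and of the root mean square $\|\cdot\|_2$-distance from $M[A]$ to the ball $\{\|R\|\le t\sqrt n\}$. This gives (i). Duality of the spectral and nuclear norms gives "$\ge$" in (ii).

For the converse, let $R\in\mathcal F_0$ and $U=n^{-q}(R[A]R[A]')^qR[A]$. Consider the noncrossing partial pairings of the steps of $U$ in which no pair lies inside a factor or encloses an unpaired step. Gluing the pairs leaves a path with trees attached. Integrate out the types off the path, with weight $\kappa$ per unit vertex and $\kappa^{-1}$ per time vertex. The resulting kernels sum to some $M\in\mathcal F_0$.

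In Lemma A.2, a pairing for an inner product splits uniquely into two such partial pairings, whose unpaired steps are matched in order. Thus $\mathbb E\|U\|_2^2$ and $\mathbb E\langle U,M[A]\rangle$ both tend to $\|M\|_2^2$, and $\mathbb E\|U-M[A]\|_2^2\to0$.

Every odd polynomial $\phi$ therefore yields an $M\in\mathcal F_0$ with
$$\|M\|_2^2=\int\phi^2\,d\mu_R,\qquad \|M\|_1=\int|\phi|\,d\mu_R,\qquad \langle R,M\rangle=\int x\phi\,d\mu_R.$$
Let $\phi$ approximate $(x-t)_+$ uniformly on the support of $\mu_R$, and normalize. This proves (ii) on $\mathcal F_0$, and continuity extends it to $\mathcal F$.

For (iii), obtain $\tilde A$ by multiplying each $A_{it}$ by a conditionally independent sign with mean $\chi(u_i,v_t)$. Then $\tilde A$ is again a fair sign matrix independent of the types. Moreover, $(\Gamma_\chi M)[A]$ is the conditional mean of $M[\tilde A]$ given $A$ and the types. Apply Jensen's inequality. ∎

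### A.2 Proof of Theorem 1

Let $\mathcal K_0$ consist of the pairs $\pi=m+bZ+ag$ and $M=aG+bh$ such that:

- $m$, $a\ge0$ and $b\ge0$ are bounded;
- $g$ is as in Lemma A.1(ii), with $\|g\|_{uv}\le1$;
- $h\in\mathcal F_0$ has no kernel of length one, and $\|h\|_{uv}\le1$.

This set is dense in $\mathcal K$. Indeed, truncate $m,a,b$, approximate $g=P/a$ and $h=S/b$, and divide each approximation by the larger of one and its conditional norm.

**Lemma A.4.** *Let $(\pi,M)\in\mathcal K_0$, $K\ge1$ and $\mathsf m_{it}=m(u_i,v_t)$. There is a random matrix $\Pi^\circ$ with the following properties in the norm $(\mathbb E\|\cdot\|_2^2)^{1/2}$.*

*(i) $\mathsf m+\Pi^\circ$ is within $o(1)$ of an average of finitely many matrices with entries $\pi(u_i,v_t,\omega_{it},B_{it})$, where each $B$ is a standard sum of chains.*

*(ii) $\Pi^\circ$ is within $2\|b\|_2/K+o(1)$ of an average of finitely many matrices $M[A]$, where each $A$ is a standard sum of blocks.*

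**Proof.** Choose an odd $d\ge3$ exceeding the degree of $g$ and the length of $h$. Let $\mathbf 1_d$ be the constant kernel of length $d$, and set
$$g^\pm=g\pm(1-\|g\|_{uv}^2)^{1/2}H_d(Z)/\sqrt{d!},\qquad h^\pm=h\pm(1-\|h\|_{uv}^2)^{1/2}\mathbf 1_d.$$
All four have conditional norm one.

Let $B_1$ be $\mathbf 1_3$ evaluated at the sign matrix. For each sequence of $2K$ choices of sign, define
$$A_k=g^\pm[B_k],\qquad B_{k+1}=h^\pm[A_k],\qquad k\le K.$$
By Lemmas A.1 and A.2, each $A_k$ is a standard sum of blocks and each $B_k$ is a standard sum of chains. Let $\Pi^\circ$ be the average of $a\circ A_k+b\circ B_k$ over $k\le K$ and all sign sequences.

Averaging first over the sign used to form $A_k$ gives (i). For (ii), replace $B_k$ by $B_{k+1}$ in the average. The difference telescopes and has norm at most $2\|b\|_2/K+o(1)$. Averaging $a\circ A_k+b\circ B_{k+1}$ over the sign used to form $B_{k+1}$ gives $M[A_k]$. ∎

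**Proof of Theorem 1.** Fix $(\theta,\tau)$, and let $\bar\pi=\max_\Phi|x|$. Extend the loss to $\mathbb R$ by adding $L\operatorname{dist}(x,\Phi)$ to its value at the nearest point of $\Phi$. The extension is convex and $L$-Lipschitz. For $C>\tau$, put
$$J_C(\pi)=\mathbb E\ell(W;\theta,\pi)+C\|\operatorname{dist}(\pi,\Phi)\|_2,\qquad v_C=\inf_{\mathcal K}\ J_C(\pi)+\tau\|M\|_1.$$

*Step 1: Upper bound.* Apply Lemma A.4 and clip the entries of $\mathsf m+\Pi^\circ$ to $\Phi$. Clipping does not raise the loss. It raises the penalty by at most $\tau$ times the $\|\cdot\|_2$-distance moved.

We also have $\mathbb E\|\mathsf m\|_1\to0$. Indeed, $m$ is an $L^2$ limit of finite-rank kernels, and $\|A\|_1\le(k/n)^{1/2}\|A\|_2$ for a matrix of rank $k$.

Use convexity of the entrywise terms with Lemmas A.4(i) and A.1(i). Use convexity of the penalty with Lemma A.4(ii). Letting $K\to\infty$ and using the density of $\mathcal K_0$, we obtain $\limsup\mathbb EV_{NT}\le v_C$.

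*Step 2: Lower bound.* For any matrix $\mathsf R$,
$$V_{NT}\ge\frac1{NT}\sum_{i,t}\min_{x\in\Phi}\{\ell(W_{it};\theta,x)+\mathsf R_{it}x\}-\bar\pi\operatorname{dist}\big(\mathsf R,\{\|\cdot\|\le\tau\sqrt n\}\big),$$
where the distance is in $\|\cdot\|_2$. Both terms are concave and Lipschitz in $\mathsf R$.

Let $(-\rho,R)\in\mathcal K$ with $\mathbb E_{uv}\rho=0$. Approximate this pair in $\mathcal K_0$ with $m=0$, and take $\mathsf R=-\Pi^\circ$. As in Step 1,
$$\liminf\mathbb EV_{NT}\ge\mathbb E\min_{x\in\Phi}\{\ell(W;\theta,x)+\rho x\}-\bar\pi\,e(R,\tau). \tag{A.1}$$

*Step 3: Duality.* By Lemma A.3(iii) with $\chi=\|P\|_{uv}/a$, we can always arrange that
$$a=\|P\|_{uv},\qquad\text{and hence}\qquad\|M\|_2\le\|\pi-m\|_2, \tag{A.2}$$
without changing $\pi$ or raising the objective. Since $J_C$ is coercive, some minimizing sequence is bounded. Weak lower semicontinuity gives a minimizer $(\pi,M)$.

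The objective is convex and continuous. So there are subgradients $-\rho\in\partial J_C(\pi)$ and $R\in\tau\,\partial\|M\|_1$ such that $(-\rho,R)$ lies in the dual cone of $\mathcal K$ and is orthogonal to $(\pi,M)$.

For each $(u,v)$, the cone $\mathcal K$ is the product of a line in $m$ and two second-order cones, in $(a,P)$ and $(b,S)$. Its dual is therefore its subset with $m=0$. Moreover, $\mathbb E[\rho\pi]=\langle R,M\rangle=\tau\|M\|_1$, and $e(R,\tau)=0$ by Lemma A.3(ii). Thus (A.1) gives
$$\liminf\mathbb EV_{NT}\ge\mathbb E\min_{x\in\Phi}\{\ell+\rho x\}\ge\min_{\tilde\pi}\{J_C(\tilde\pi)+\mathbb E[\rho\tilde\pi]\}=J_C(\pi)+\mathbb E[\rho\pi]=v_C.$$

Hence $v_C=\lim\mathbb EV_{NT}$ for every $C>\tau$. A minimizer for $2C$ must take values in $\Phi$, since otherwise $v_C<v_{2C}$. So $v_C=V(\theta,\tau)$, and (3.3) is attained.

*Step 4: Concentration.* Resampling one $u_i$, $v_t$ or $\omega_{it}$ changes $V_{NT}$ in $L^2$ by $O(1/N)$, $O(1/T)$ or $O(1/NT)$, respectively. The Efron–Stein inequality gives $\operatorname{Var}V_{NT}\to0$. The function $V_{NT}$ is Lipschitz in $(\theta,\tau)$ with an $O_p(1)$ constant. Uniform convergence and convergence of the minimizers follow, which proves (i).

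*Step 5: The residual.* Any solution of (3.3) attains $v_C$ for $C=\tau+1$. Step 3 then gives (4.1), and the Lipschitz constant of $J_C$ bounds $\|\rho\|_2$.

Write $-\rho=\tilde bZ-Q$ and $R=\tilde aG+\tilde S$. The quantities $\tilde aa-\mathbb E_{uv}[QP]$ and $\tilde bb+\langle\tilde S,S\rangle_{uv}$ are nonnegative, and their sum has mean zero. Therefore
$$\mathbb E_{uv}[QP]=\tilde aa\ge\|Q\|_{uv}\|P\|_{uv}.$$
So $P=\gamma Q$ wherever $\|Q\|_{uv}>0$. This gives the first equality in (4.2), with $\sigma=b+\gamma\tilde b$. The second follows from (4.1). ∎

## B Proofs of the Threshold Results

### B.1 Preliminaries

Write $e(t)=e(sG,t)$. The tree sums of Lemma A.2 for $sG$ give the expansion in $1/z$ of the solution of
$$-1/\mathbf m_u=z+\kappa^{-1}\mathbb E_v[s^2\mathbf m_v],\qquad -1/\mathbf m_v=z+\kappa\,\mathbb E_u[s^2\mathbf m_u],$$
where $\mathbb E_u$ and $\mathbb E_v$ integrate over one type. The average of $\mathbf m$ is therefore the Stieltjes transform of a symmetric measure that is proportional to $\mu_{sG}$ on $(0,\infty)$. We use two known facts about this equation.

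- For bounded $s$, $\|\mathbf m(z)\|_2\le2/|z|$ (Ajanki, Erdős and Krüger, 2019, Theorem 2.1; Alt, 2017, equation (3.5)). Thus $\mu_{sG}$ has a bounded density on $[\tau^*/2,\infty)$.
- For finitely many types and $s>0$, that density has exact order $(\tau^*-x)^{1/2}$ as $x\uparrow\tau^*$ (Alt, 2017, Theorem 2.3).

Consequently,
$$e(t)\le C(\tau^*-t)_+^{3/2}\ \text{ for }t\ge\tau^*/2,\qquad e(t)\asymp(\tau^*-t)^{7/4}\ \text{ as }t\uparrow\tau^*\text{ for finitely many types}. \tag{B.1}$$

Let $\xi(u,v,\omega)$ be bounded and conditionally centered. For $(\pi,M)\in\mathcal K$, Lemma A.3(ii) gives
$$|\mathbb E[\xi\pi]|=|\mathbb E[\xi P]|\le\mathbb E\big[\|\xi\|_{uv}\,a\big]\le\tau(\xi)\|M\|_1. \tag{B.2}$$

Throughout this appendix, $L$ is taken to be constant, and
$$\ell_0=\mathbb E\ell(W;\theta_0,\pi_0),\quad \delta=\theta-\theta_0,\quad \Delta=\pi-\pi_0,\quad \eta^2=\|\delta\|^2+\|\Delta\|_2^2,\quad y=\|M\|_1.$$
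The pair $(\pi_0,0)$ is feasible, so $V(\theta_0,\tau)\le\ell_0$.

**Lemma B.1.** *For $\theta$ in a small ball around $\theta_0$, a solution satisfying (A.2) obeys*
$$\ell_0-V(\theta,\tau)+c\eta^2\ \le\ (1+C\|\delta\|)\,\mathbb E[sa]-\tau y\ \le\ 2\eta\; e\Big(\frac{\tau}{1+C\|\delta\|}\Big). \tag{B.3}$$

**Proof.** Put $\pi_\delta=\pi_0-\Xi'\delta$, which lies in $\Phi$. Taylor expansion gives
$$\mathbb E\ell(W;\theta,\pi_\delta)=\ell_0+\tfrac12\delta'\bar W\delta+O(\|\delta\|^3),\qquad \partial_\pi\ell(W;\theta,\pi_\delta)=\xi+O(\|\delta\|^2),$$
where $\xi=\partial_\pi\ell+\delta'D_{\theta\pi}\ell$. This $\xi$ is conditionally centered, and $\|\xi\|_{uv}\le(1+C\|\delta\|)s$.

For small $\delta$, strong convexity in $\pi$ around $\pi_\delta$ yields $\mathbb E\ell(W;\theta,\pi)\ge\ell_0+c\eta^2+\mathbb E[\xi\pi]$. Now (B.2) gives the first inequality. The second follows from $\mathbb E[sa]=\langle sG,M\rangle$, Lemma A.3(ii) and $\|M\|_2\le\eta$. ∎

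**Lemma B.2.** *If $\tau<\tau^*$, then $V(\theta_0,\tau)<\ell_0$. With finitely many types, $\ell_0-V(\theta_0,\tau)\ge c\,e(\tau)^2$ for $\tau$ near $\tau^*$.*

**Proof.** By Lemma A.3(ii), choose $M$ with $\|M\|_2\le1$ and $\langle sG,M\rangle-\tau\|M\|_1\ge e(\tau)/2>0$. Applying $\Gamma_{\operatorname{sgn}a}$, we may assume $a\ge0$. For $h>0$, set
$$\pi=\pi_0+h\big(\|S\|_{uv}Z-a\,\partial_\pi\ell/s\big).$$
Then $(\pi,hM)\in\mathcal K$. Since $V=v_C$,
$$V(\theta_0,\tau)\le\ell_0-h\,e(\tau)/2+Ch^2+C\|\operatorname{dist}(\pi,\Phi)\|_2.$$
The last term is $o(h)$ by dominated convergence, which proves the first claim.

With finitely many types, $a$ and $\|S\|_{uv}$ are bounded uniformly in $M$. Since $\operatorname{dist}(\pi,\Phi)\le C|\Delta|^3$, the last term is $O(h^3)$. Take $h$ to be a small multiple of $e(\tau)$. ∎

### B.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (i) Let $\tau\ge3\tau^*/4$ and $\epsilon=(\tau^*-\tau)_+$. Suppose $\theta\in\mathcal B$ and $V(\theta,\tau)\le\ell_0$. Then (B.1) and (B.3) give $\eta\le C(\epsilon+\|\delta\|)^{3/2}$. Since $\|\delta\|\le\eta$, a sufficiently small fixed ball gives
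$$\eta\le C\epsilon^{3/2}. \tag{B.4}$$
For $\tau\ge\tau^*$, this forces $\theta=\theta_0$. If the loss is jointly convex, then $V(\cdot,\tau)$ is convex, so $\Theta_\tau=\{\theta_0\}$.

(ii) Suppose $\theta_0\in\Theta_\tau$ with $\tau=\tau^*-\epsilon<\tau^*$. Take a solution at $\theta_0$, and let $\zeta=-\rho-\partial_\pi\ell(W;\theta_0,\pi)$. By (4.1), $\zeta$ lies in the normal cone of $\Phi$ at $\pi$, so $\zeta\Delta\ge c|\zeta|$. Using $\mathbb E[\rho\Delta]=\tau y$, strong convexity and (B.2), we get
$$\tau y+c\,\mathbb E|\zeta|+c\eta^2\le-\mathbb E[\partial_\pi\ell\,\Delta]\le\tau^*y. \tag{B.5}$$
Thus $\mathbb E|\zeta|+\eta^2\le C\epsilon y$. Also $y>0$, since otherwise $\eta=0$ and $V(\theta_0,\tau)=\ell_0$, contrary to Lemma B.2.

The function $\theta\mapsto\mathbb E\ell(W;\theta,\pi)+\tau y$ lies above $V(\cdot,\tau)$ and touches it at the interior minimizer $\theta_0$. Its gradient therefore vanishes there. Combining this with $\mathbb E[\Xi\rho]=0$,
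$$0=\mathbb E\big[(\partial_\theta\ell-\Xi\,\partial_\pi\ell)(W;\theta_0,\pi)\big]-\mathbb E[\Xi\zeta]=\mathbb E[D_{\theta\pi}\ell\,\Delta]+O(\epsilon y).$$
Insert this into (B.5) and apply (B.2):
$$\tau y\le-\mathbb E\big[(\partial_\pi\ell-d'D_{\theta\pi}\ell)\Delta\big]+C\epsilon y\le\big(\tau(\partial_\pi\ell-d'D_{\theta\pi}\ell)+C\epsilon\big)y.$$
For small $\epsilon$, this contradicts (4.3). Theorem 1(i) gives the statement about $\hat\theta$.

Finally, (4.4) implies $\|\partial_\pi\ell-h\,d'D_{\theta\pi}\ell\|_{uv}\le(1-ch)s$ for small $h>0$. Lemma A.3(iii) then gives (4.3). ∎

**Proof of Theorem 3.** Take a solution at $\theta_\tau$ that satisfies (A.2). By (B.4), $\|\delta\|=o(\epsilon)$, so $\theta_\tau$ is interior to $\mathcal B$. With finitely many types, conditional norms are bounded by constant multiples of unconditional ones.

*Step 1: Orders of magnitude.* By Lemma B.2, the left side of (B.3) is at least $c(\epsilon^{7/2}+\eta^2)$. By (B.1), the right side is at most $C\epsilon^{7/4}\eta$. Hence $\eta\asymp\epsilon^{7/4}$.

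The middle expression in (B.3) is at most $2\epsilon y$ by (B.2), so $y\ge c\epsilon^{5/2}$. By Lemma A.3(ii) with $t=\tau-\epsilon$, it is also at most $-\epsilon y/2+2\eta\,e(\tau-\epsilon)$, so $y\le C\epsilon^{5/2}$. Since that expression is nonnegative, $\tau y/2\le\mathbb E[sa]\le\tau^*y$. Therefore $\mathbb Ea\asymp\epsilon^{5/2}$.

*Step 2: The proximal form.* Let $\zeta=-\rho-\partial_\pi\ell(W;\theta_\tau,\pi)$. It is bounded in $L^2$ and vanishes unless $\pi$ is an endpoint of $\Phi$. That event has probability $O(\eta^2)$. Hence $\mathbb E|\zeta|=O(\eta)$, and
$$\mathbb E|\rho+\partial_\pi\ell|=O(\eta). \tag{B.6}$$
It follows that $\mathbb E_{uv}[Q\,\partial_\pi\ell]=-s^2+O(\eta)$, so $\|Q\|_{uv}\asymp1$. Thus (4.2) holds for all types, with $\gamma\asymp a$. In particular, $\mathbb E\gamma\asymp\epsilon^{5/2}$ and $\sigma=b+O(\gamma)=O(\eta)$.

The proximal map is 1-Lipschitz and moves $\pi_0$ by at most $C\gamma$. Consequently $|\Delta|\le C\eta(1+|Z|)$. The Gaussian tail improves the bound on $\zeta$ to $\mathbb E|\zeta|=O(\eta^3)$.

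*Step 3: Expansion.* As in the preceding proof,
$$\mathbb E\big[(\partial_\theta\ell-\Xi\,\partial_\pi\ell)(W;\theta_\tau,\pi)\big]=\mathbb E[\Xi\zeta].$$
Taylor expansion gives
$$0=\bar W\delta+\mathbb E[D_{\theta\pi}\ell\,\Delta]+\tfrac12\mathbb E[D_{\theta\pi^2}\ell\,\Delta^2]+O(\|\delta\|\eta+\eta^3). \tag{B.7}$$
The variable $D_{\theta\pi}\ell$ is conditionally centered and independent of $Z$. So (4.2) and (B.6) give
$$\mathbb E[D_{\theta\pi}\ell\,\Delta]=\mathbb E[\gamma\rho\,D_{\theta\pi}\ell]=-\mathbb E[\gamma\,\partial_\pi\ell\,D_{\theta\pi}\ell]+O(\epsilon^{17/4}).$$
Equation (B.7) now shows that $\|\delta\|=O(\epsilon^{5/2})$.

Expanding $\mathbb E_{uv}\rho=0$ to first order gives $m-\pi_0=O(\|\delta\|+\gamma+\eta^2)$. Hence $\|\Delta-\sigma Z\|_2=O(\epsilon^{5/2})$. This implies $\mathbb E\sigma^2\asymp\eta^2\asymp\epsilon^{7/2}$, and
$$\mathbb E[D_{\theta\pi^2}\ell\,\Delta^2]=\mathbb E[\sigma^2D_{\theta\pi^2}\ell]+O(\epsilon^{17/4}).$$
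Substitution into (B.7) proves (4.5). ∎

**Proof of Corollary 1.** Write $\Lambda$ for the logistic function at the true index, and $w=\Lambda(1-\Lambda)$.

(i) The loss is jointly convex. So Theorem 2(i) gives consistency, and near $\tau^*$ the set $\Theta_\tau$ equals the set of minimizers on $\mathcal B$. We have
$$\partial_\pi\ell=\Lambda-Y,\qquad D_{\theta\pi}\ell=w(X-\Xi),\qquad D_{\theta\pi^2}\ell=w(1-2\Lambda)(X-\Xi).$$
The first term of (4.5) vanishes, so $\|\delta\|=O(\epsilon^{7/2})$. Since $\mathbb E_{uv}[w(X-\Xi)]=0$,
$$\theta_0'\bar W\delta=\mathbb E\big[\sigma^2\,\mathbb E_{uv}[w\Lambda\,(X-\Xi)'\theta_0]\big]+O(\epsilon^{17/4}).$$
The inner expectation is a $w$-weighted covariance between $X'\theta_0$ and a strictly increasing function of it. It is positive for every pair of types, which proves the claim.

(ii) The choice probability is smooth in $q=X'\Sigma X\ge0$, and its $q$-derivative is half its second $\pi$-derivative. At $q=0$,
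$$\partial_q\ell=-\tfrac12(Y-\Lambda)(1-2\Lambda),\qquad \partial_{q\pi}\ell=\tfrac12w(1-2\Lambda)+w(Y-\Lambda),\qquad \partial_{\pi^2}\ell=w.$$
Let $d$ fix $\bar\beta$ and move $\Sigma$ in the direction $-I$. Then, uniformly in the types,
$$\mathbb E_{uv}[\partial_\pi\ell\;d'D_{\theta\pi}\ell]=\mathbb E_{uv}\big[w^2\|X\|^2\big]+O(\|\Sigma_0\|).$$
This proves (4.4) for small $\Sigma_0$. With finitely many types, (4.5) gives $d'\bar W\delta\asymp\epsilon^{5/2}$ and $\|\delta\|=O(\epsilon^{5/2})$. ∎

## C Proof of Proposition 1

The loss is strictly monotone in $\pi$. Hence, on $\Theta\times\Phi$,
$$\ell(W;\theta,x)\ge\ell(W;\theta,\pi^\dagger)+c(W)\,|x-\pi^\dagger|,\qquad c(W)=\min_{\Theta\times\Phi}|\partial_\pi\ell(W;\cdot,\cdot)|>0.$$
By Theorem 1 with $\tau=0$, $\mathcal L_{NT}(\theta,\Pi^\dagger)$ converges uniformly to $\mathbb E\ell(W;\theta,\pi^\dagger)$. Let $v_0$ be the minimum of this limit.

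Any estimator with $\mathcal L_{NT}(\hat\theta,\hat\Pi)\le v_0+o_p(1)$ then has both convergence properties in the proposition. For the first, treat separately the cells with $c(W)\le\varepsilon$, whose expected share vanishes as $\varepsilon\to0$.

The estimator at $\nu_n$ satisfies this inequality, because the penalty at $\Pi^\dagger$ is at most $\tau_n\bar\pi$. Therefore $\|\hat\Pi(\nu_n)-\Pi^\dagger\|=o_p(n)$.

Since $\mathbb E_{uv}\pi^\dagger$ is not a.s. zero, it has a nonzero integral over some rectangle of types. Testing $\Pi^\dagger$ against the indicator vectors of that rectangle gives $\|\Pi^\dagger\|\ge cn$ with probability approaching one. The same bound then holds for $\hat\Pi(\nu_n)$.

The definition of $\hat r$ implies
$$\hat r(\nu_n)\,n^2\nu_n\|\hat\Pi(\nu_n)\|\le\|\hat\Pi(\nu_n)\|_F^2\le\bar\pi^2n^2.$$
Hence $\hat r(\nu_n)=O_p(\sqrt n/\tau_n)$ and $\operatorname{IC}(\nu_n)\le v_0+o_p(1)$. The loss of the selected estimator is at most $\operatorname{IC}(\nu_n)$, which proves the two limits.

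For the last claim, put $\xi=X'\theta_0$ and $\bar p=\frac12[\Lambda(|\xi|+\pi_0)+\Lambda(|\xi|-\pi_0)]$. By conditional symmetry, the derivative of the limiting criterion at $\theta_0$ in the direction $\theta_0$ is
$$\mathbb E\Big[|\xi|\,\big\{(1-\bar p)\,\Lambda(|\xi|-\bar\pi)-\bar p\,\Lambda(-|\xi|-\bar\pi)\big\}\Big].$$
We have $\bar p\le\Lambda(|\xi|)$. For $\xi\ne0$, it follows that
$$\frac{\bar p}{1-\bar p}\le e^{|\xi|}<\frac{1+e^{\bar\pi+|\xi|}}{1+e^{\bar\pi-|\xi|}}=\frac{\Lambda(|\xi|-\bar\pi)}{\Lambda(-|\xi|-\bar\pi)}.$$
The derivative is therefore positive. An interior $\theta_0$ is thus not a minimizer, and the same holds whenever $\Theta$ contains $(1-h)\theta_0$ for some $h>0$. The inconsistency claim is made under this condition on $\Theta$, which Assumption 3(i) guarantees. ∎
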